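# SHARP THRESHOLDS FOR HIERARCHICAL SLICED-WASSERSTEIN WITH SPECTRAL DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical slicing compares distributions of $d\times d$ symmetric positive definite (SPD) matrices along random mixtures of $k$ matrix directions. For Frobenius-uniform directions, its population objective is a constant multiple of the sliced distance SPDSW. We determine how much of this identity survives for the spectral sampler, which draws eigenvectors and eigenvalues separately. All comparisons are worst-case over distributions with a finite moment of fixed order $p$. The spectral hierarchy is bi-Lipschitz equivalent to SPDSW if and only if $k\ge d(d-1)/2+2$. For $k\le d(d-1)/2$, we find the optimal Hölder exponent under a moment bound. Once the trace of each direction is rescaled to make the sampler isotropic, a second threshold appears as $d\to\infty$, at $k=\kappa_*d^3$ with an explicit $\kappa_*\approx0.04155$. If $k\sim r\kappa_*d^3$ with $0<r<1$, the log-distortion between the $p$th-power objectives is $(r-1-\log r+o(1))d^2/4$. If $k\ge(1+\varepsilon)\kappa_*d^3$ with $\varepsilon>0$ fixed, it is $(3/8+o(1))d^3/k$.

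## 1 INTRODUCTION

A $d\times d$ covariance matrix has a logarithm in a space of dimension $m=d(d+1)/2$. The sliced distance SPDSW compares two distributions of such matrices by averaging one-dimensional transport costs over directions in that space (Bonet et al., 2023). Two direction samplers are in use. The Frobenius-uniform sampler normalizes a symmetric Gaussian matrix. The spectral sampler conjugates a random unit diagonal matrix by a random rotation.

Hierarchical slicing saves projection work by mixing a bank of $k$ directions into many slices (Nguyen et al., 2023). Anonymous (2026, Theorem 1) proves that a Frobenius-uniform bank preserves SPDSW up to a constant, for every $k$. That paper observes that its argument does not cover spectral banks, and shows that they overweight the trace direction.

This leaves room for an extension. The trace weight can be corrected by a linear rescaling, and mixing should bring the direction law closer to uniform. One could therefore hope for preservation up to a modest factor with a small bank. We show that this is false, and find the bank sizes at which weaker forms of preservation become true.

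**Contributions.** We measure distortion by the range of the ratio between the two objectives, over all pairs with finite $p$th moment. **(i) Exact threshold for equivalence.** For every $d\ge2$, the distortion is finite exactly when $k\ge m-d+2$. For $k\le m-d$, we obtain the sharp Hölder comparison on measures with bounded moments. **(ii) A cubic phase transition.** For the trace-corrected sampler and fixed $p$, the distortion is at least exponential in $d^2$ when $k$ is a constant factor below $\kappa_*d^3$. We compute $\kappa_*$ and the limiting exponential rate. **(iii) The remaining bias.** When $k$ is a constant factor above $\kappa_*d^3$, we identify the leading term of the log-density of the directions, uniformly on the sphere. This gives matching upper and lower bounds on the distortion as $d\to\infty$.

## 2 RELATED WORK

**Sliced transport and direction laws.** The closest results are Theorem 1 and Proposition 1 of Anonymous (2026), described above. Niles-Weed & Shkrob (2026) and Zighem (2026) study Hölder comparisons between sliced and unsliced Wasserstein distances. Our comparisons are between two slicing laws. The test pairs use a classical device from work on the Cramér–Wold theorem: perturbing a characteristic function inside a narrow cone (see Bélisle et al., 1997).

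**Sums of randomly rotated matrices.** Graczyk & Sawyer (2010) study absolute continuity of convolutions of orbital measures. Coquereaux & Zuber (2019) exhibit unbounded densities for sums of two real symmetric matrices with fixed spectra. Glazer et al. (2022) combine integrability exponents with Young's inequality to bound the number of convolutions needed for a bounded density. Theorem 1 follows this strategy and determines the exact count for spectral mixing.

**High-dimensional limit theorems.** Bobkov & Götze (2025) bound density ratios in the one-dimensional central limit theorem. Classical results in growing dimension assume $k\gg m^2$ (Portnoy, 1986), which here means $k\gg d^4$. Wishart matrices approach Gaussian matrices in total variation when $k\gg d^3$ (Bubeck et al., 2016), and that transition is driven by a third moment. Our summands are symmetric, and the comparison is pointwise. Our transition comes from a small fraction of atypical summands, as in the large deviations of Nagaev (1969). To our knowledge, neither of the two thresholds has appeared before.

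## 3 BACKGROUND AND SPECTRAL MIXING

**Symmetric log-space.** Fix $d\ge2$ and $1\le p<\infty$, and put $N=d(d-1)/2=m-d$. Identify the symmetric matrices with $\mathbb R^m$ through the Frobenius inner product, with norm $|\cdot|$. Let $\lambda$ be the uniform law on the unit sphere. With $e=I_d/\sqrt d$, write $x=x_0+x_ee$, where $x_0$ is traceless and $x_e=\langle x,e\rangle$.

We consider probability measures on SPD matrices for which $M_p(\mu)=(\int|\log X|^p\,d\mu)^{1/p}$ is finite. For $t^x(X)=\langle x,\log X\rangle$, set

$$h(x)=W_p^p(t^x_\#\mu,t^x_\#\nu),\qquad \mathrm{SPDSW}_p^p(\mu,\nu)=\int h\,d\lambda .$$

The cost $h$ is even and $p$-homogeneous, and $h^{1/p}$ is $(M_p(\mu)+M_p(\nu))$-Lipschitz.

**Spectral directions.** Let $A=P\,\mathrm{diag}(\rho)P^\top$, where $P$ is Haar on $O(d)$ and $\rho$ is independent and uniform on $\mathbb S^{d-1}$. Put $\bar m=d(d+2)/2$. Proposition 1 of Anonymous (2026) can be written as $\mathbb E\langle A,x\rangle^2=|x_0|^2/\bar m+x_e^2/d$. The *trace-corrected direction* is

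$$a=\mathsf WA,\qquad \mathsf Wx=\sqrt{\bar m}\,x_0+\sqrt d\,x_ee .$$

It satisfies

$$\mathbb E\,aa^\top=I_m,\qquad |a|^2=\bar m-\tfrac d2a_e^2\le\bar m. \tag{1}$$

**Hierarchical objectives.** For independent copies $a_i$ and an independent uniform $\psi\in\mathbb S^{k-1}$, define

$$D_k^p(\mu,\nu)=\mathbb E\,h\Big(\sum_{i=1}^k\psi_ia_i\Big),\qquad
\mathcal K=\frac{\sup_{\mu\ne\nu}D_k^p/\mathrm{SPDSW}_p^p}{\inf_{\mu\ne\nu}D_k^p/\mathrm{SPDSW}_p^p}.$$

We call $\mathcal K$ the *distortion*. Using $A_i$ in place of $a_i$ defines $D_k^{\rm raw}$ and $\mathcal K^{\rm raw}$. A Frobenius-uniform bank has distortion one.

## 4 COMPARISON PROPERTIES

### 4.1 Direction law and distortion

**Lemma 1 (Distortion is a density ratio).** There are an even probability density $w$ with respect to $\lambda$ and a constant $c>0$, both independent of the pair, such that $D_k^p=c\int hw\,d\lambda$. Moreover,

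$$\mathcal K=\operatorname{ess\,sup}w\,/\operatorname{ess\,inf}w .$$

The same holds for the raw sampler, with a density $w^{\rm raw}$.

The reason is that a transport cost can be concentrated near any prescribed pair of opposite directions. Appendix B.1 gives the construction.

### 4.2 The threshold for equivalence

**Theorem 1 (Equivalence and Hölder comparison).** Let $d\ge2$ and $k\ge1$, and let $D$ be $D_k$ or $D_k^{\rm raw}$. Constants may depend on $d,k,p$.

(a) $\mathrm{SPDSW}_p\le C\,D$ for all pairs.

(b) A bound $D\le C\,\mathrm{SPDSW}_p$ holds for all pairs if and only if $k\ge N+2$.

(c) If $k\le N$, then all pairs with $M_p(\mu),M_p(\nu)\le1$ satisfy

$$D\le C\,\mathrm{SPDSW}_p^{\,\vartheta},\qquad \vartheta=\frac{p+d+k-2}{p+m-1},$$

and no larger exponent is valid on this class.

*Proof sketch.* A mixture lies within angle $O(\delta)$ of the identity when one bank element does and the other $k-1$ weights are $O(\delta)$. This has probability of order $\delta^{d+k-2}$, against $\delta^{m-1}$ under $\lambda$. Young's inequality shows that no other singularity is worse. At $k=N+1$, the density diverges logarithmically. Appendix B.2 contains the proof. □

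### 4.3 From equivalence to approximate preservation

Define

$$J(\alpha,\beta)=-\log\big((1-\alpha)(1-\beta)\big),\qquad
\theta_*=\min_{0<\alpha,\beta<1}\frac{J(\alpha,\beta)}{\alpha\beta^2},\qquad \kappa_*=\frac1{4\theta_*}. \tag{2}$$

The ratio diverges at the boundary of the square. Its only critical point is $\alpha_*=\ell/(1+\ell)$, $\beta_*=2\ell/(1+2\ell)$, where $\ell\approx3.6557$ is the positive root of $\exp\ell=(1+\ell)(1+2\ell)$. Thus

$$\kappa_*=\frac{\ell^2}{(1+\ell)(1+2\ell)^2}\approx0.04155 .$$

**Theorem 2 (Distortion below the cubic threshold).** Fix $p$. If $d\to\infty$ and $k/(\kappa_*d^3)\to r\in[0,1]$, then

$$\frac{\log\mathcal K}{d^2}\longrightarrow\frac{r-1-\log r}{4},$$

where the limit is $+\infty$ for $r=0$.

*Proof sketch.* A spectral direction correlates strongly with a rank-one matrix when one eigenvalue is large and its eigenvector is aligned. The function $J$ measures the cost of these two events. Planting order $d$ such elements in the bank raises the density in that direction, and the gain exceeds the cost when $r<1$. A sharp exponential-moment bound shows that no other direction does better. The proof is in Appendix B.5. □

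**Theorem 3 (Direction density above the cubic threshold).** Fix $p$ and $\varepsilon>0$, and let $\Phi(u)=u_e^4+2\operatorname{Tr}(u_0^4)$. As $d\to\infty$, uniformly over $k\ge(1+\varepsilon)\kappa_*d^3$ and unit $u$, the continuous version of $w$ satisfies

$$\log w(u)=\frac{3d^3}{16k}\big(\Phi(u)+o(1)\big). \tag{3}$$

Consequently, $\log\mathcal K=(3/8+o(1))\,d^3/k$.

*Proof sketch.* With Gaussian mixing weights, $w(u)$ is the expectation of an explicit function of the bank covariance. Replace Frobenius-uniform bank elements by spectral ones, one at a time. First-order terms cancel by (1), and fourth moments produce $\Phi$. The hypothesis on $k$ keeps the expected remainder small. The proof is in Appendix B.6. □

### 4.4 Consequences for computational allocation

With $L$ final slices, hierarchical projection uses a fraction $k/L+k/m$ of the flat projection work (Anonymous, 2026, Eq. 13). By Theorem 1, this fraction exceeds $1-2/(d+1)$ for every spectral bank with finite distortion. For 128-channel EEG, finite distortion requires $k\ge8130$, while $m=8256$.

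Larger banks also cannot replace the trace correction. A change of variables gives

$$w^{\rm raw}(u)\propto|\mathsf Wu|^{-(m+p)}\,w(\mathsf Wu/|\mathsf Wu|).$$

Hence, for $k\ge N+2$, the quantity $\log\mathcal K^{\rm raw}$ is within $\log\mathcal K$ of $\frac{m+p}2\log\frac{d+2}2$.

## 5 DISCUSSION AND CONCLUSION

Population preservation does not extend to spectral banks, even up to a constant factor, until the bank is almost as large as the matrix space. After trace correction, a factor independent of $d$ requires about $d^3/24$ directions asymptotically.

These are worst-case statements about population objectives. By approximation in $W_p$, the distortion is unchanged if we restrict to empirical measures of arbitrary size. We do not bound the sample size needed to approach it, and particular datasets may behave much better. When $k\sim\kappa_*d^3$, we show only that $\log\mathcal K=o(d^2)$. The width of this transition remains open.

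## A NOTATION AND STANDARD FACTS

For a symmetric matrix $x$ with eigenvalues $z_i$, let $\Delta(x)=\prod_{i<j}|z_i-z_j|$. It depends only on $x_0$ and is homogeneous of degree $N$. Write $\mathrm{dg}(x)$ for the vector of diagonal entries of $x$, and $P_i$ for the columns of $P$.

**(F1) Weyl's formula** (Anderson et al., 2010, Section 4.1). If $z\in\mathbb R^d$ has a permutation-invariant density $\phi$ and is independent of $P$, then $P\,\mathrm{diag}(z)P^\top$ has density $c_d\,\phi(z(x))/\Delta(x)$.

**(F2) Convolution inequalities.** If $t_i\ge1$ and $\sum_i(1-1/t_i)=1$, then $\|f_1*\dots*f_k\|_\infty\le\prod_i\|f_i\|_{t_i}$. If $1<s,s_1,s_2<\infty$ and $1+1/s=1/s_1+1/s_2$, then $L^{s_1,\infty}*L^{s_2,\infty}\subset L^{s,\infty}$ (O'Neil, 1963).

**(F3) Concentration** (Meckes, 2019, Chapter 5). For $d\ge3$, a function $F$ on $SO(d)$ that is $\Lambda$-Lipschitz in Frobenius norm satisfies $\Pr(F\ge\mathbb EF+t)\le\exp(-cdt^2/\Lambda^2)$, with $c>0$ absolute.

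**(F4) Spherical marginals.** The variable $\rho_1^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$. Its tail $\Pr(\rho_1^2\ge\alpha)$ is at most $(1-\alpha)^{(d-1)/2}$, and equals $(1-\alpha)^{d/2+o(d)}$ locally uniformly in $\alpha\in(0,1)$. The spherical mean of a homogeneous polynomial of degree $2j$ is its standard Gaussian mean divided by $d(d+2)\cdots(d+2j-2)$.

In Appendices B.1–B.2, constants may depend on $d,k,p$. From Appendix B.3 onward, $d$ is large and constants are independent of $d$ and $k$.

## B PROOFS

### B.1 Proof of Lemma 1 (localized transport costs)

By homogeneity, replacing $\psi$ by a rotation-invariant $g\in\mathbb R^k$ multiplies $D_k^p$ by $\mathbb E|g|^p$. If $g$ has a density, then $\sum_i g_ia_i$ has an even density $f$, by (F1). Polar coordinates give the representation with

$$w(u)\propto\int_0^\infty f(tu)\,t^{m+p-1}dt. \tag{4}$$

The ratio $\int hw\,d\lambda/\int h\,d\lambda$ lies between the essential bounds of $w$. It remains to approach these bounds.

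Choose an even Schwartz probability density $\zeta$ on $\mathbb R^m$ whose Fourier transform is supported in the unit ball. For example, square and normalize the inverse transform of a smooth even bump supported in the ball of radius $1/2$. For a unit $u$ and $0<\delta<1/4$, let the log-coordinates of $\mu$ and $\nu$ have densities

$$\zeta(x)\qquad\text{and}\qquad\zeta(x)\big(1+\cos(\langle x,u\rangle/\delta)\big).$$

Both are probability densities, with moments bounded independently of $\delta$.

Their characteristic functions differ by $\frac12\hat\zeta(\xi-u/\delta)+\frac12\hat\zeta(\xi+u/\delta)$. Hence $h(v)=0$ for unit $v$ at distance more than $2\delta$ from $\pm u$. The Lipschitz bound then gives $h\le C\delta^p$ on the sphere.

If $|v-u|\le c\delta$, the difference at $\xi=v/\delta$ is at least $1/4$. The 1-Lipschitz function $\delta\cos(t/\delta)$ therefore shows that $W_1\ge\delta/4$ for the projected measures. Thus, for unit $v$,

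$$c\,\delta^p\,\mathbf 1_{\{|v-u|\le c\delta\}}\le h(v)\le C\delta^p\,\mathbf 1_{\{\min_\pm|v\pm u|\le2\delta\}}. \tag{5}$$

As $\delta\to0$, the ratio tends to $w(u)$ at every Lebesgue point $u$. The raw sampler is handled identically. □

### B.2 Proof of Theorem 1 (equivalence and Hölder comparison)

It suffices to treat $D_k^{\rm raw}$. Indeed, $D_k$ is obtained from it by applying $\mathsf W$ to the log-coordinates, which changes moments by bounded factors. It also changes SPDSW by bounded factors, because $\mathrm{SPDSW}_p^p$ is proportional to the integral of $h$ over any centered ball, and the image of a ball lies between two balls.

Take $g$ uniform on $\{1\le|g|\le2\}\subset\mathbb R^k$, and let $f$ be the density of $\sum_i g_iA_i$. It is supported in $\{|x|\le2k\}$. By (F1), the image of $dt\otimes\mathrm{Law}(A)$ under $(t,A)\mapsto tA$ is

$$c\,|x|^{-(d-1)}\Delta(x)^{-1}dx. \tag{6}$$

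**Lower bounds on the density.** Let $1.4\le|x|\le1.6$. Restrict $g'=(g_2,\dots,g_k)$ to $|g'|\le0.1/\sqrt k$, so that $Y=\sum_{i\ge2}g_iA_i$ satisfies $|Y|\le\sqrt k|g'|\le0.1$. The vector $g$ with $|g_1|=|x-Y|$ then lies in the shell. Applying (6) at $x-Y$ and using $\Delta(x-Y)\le C|x_0-Y_0|^N$ gives

$$f(x)\ge c\int_{|g'|\le0.1/\sqrt k}(|x_0|+|g'|)^{-N}dg' .$$

For $k=1$, the right side means $c|x_0|^{-N}$. By (4), $w^{\rm raw}\ge c$, which proves (a). For $u$ near $e$, we also obtain

$$w^{\rm raw}(u)\ge\begin{cases}c\,|u_0|^{-(N+1-k)},&k\le N,\\ c\log(1/|u_0|),&k=N+1.\end{cases}$$

Lemma 1 now gives necessity in (b).

For $k\le N$, the pair in (5) with $u=e$ has $\mathrm{SPDSW}_p^p\le C\delta^{p+m-1}$ and $D^p\ge c\,\delta^{p+d+k-2}$. A fixed dilation makes its moments at most one. This proves optimality in (c).

**Integrability of $\Delta^{-1}$.** Put $s_1=(m-1)/N=1+2/d$. We claim that $\Delta^{-s_1}$ is integrable on the traceless unit sphere. By (F1), it suffices to show that $\prod_{i<j}|z_i-z_j|^{-2/d}$ is locally integrable near each nonconstant $z\in\mathbb R^d$.

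Near such a point, the product splits, up to a bounded factor, over clusters of $n\le d-1$ coordinates. Within a cluster it is the product of the $n$ functions $\prod_{j\ne i}|z_i-z_j|^{-1/d}$. Each is locally in $L^n$, since $n/d<1$. Hölder's inequality proves the claim.

On the traceless space $\mathbb R^{m-1}$, define

$$G_1(x_0)=\frac{\mathbf 1_{\{|x_0|\le2\}}}{\Delta(x_0)},\qquad
G_2(x_0)=G_1(x_0)\int_{-2}^2(|x_0|^2+t^2)^{-(d-1)/2}dt .$$

A function homogeneous of degree $-(m-1)/s$ lies in $L^{s,\infty}$ if its restriction to the sphere lies in $L^s$. Hence $G_1\in L^{s_1,\infty}$.

For $d\ge3$, we have $G_2\le C|x_0|^{2-d}G_1$. This gives $G_2\in L^{s_2,\infty}$, where $s_2=(m-1)/(m-2)\le s_1$. For $d=2$, the bound on $G_2$ has an extra logarithm. In all cases, compact support gives $G_i\in L^t$ for $1\le t<s_i$.

**Upper bounds on the density.** Some coordinate of $g$ has absolute value at least $k^{-1/2}$. For that summand, (6) is at most $CG_1(x_0)$, uniformly in $x_e$. Every other summand has traceless marginal at most $CG_2$. Therefore

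$$f(x)\le C\,H(x_0),\qquad H=G_1*G_2^{*(k-1)} .$$

If $k\ge N+2$, then

$$\Big(1-\frac1{s_1}\Big)+(k-1)\Big(1-\frac1{s_2}\Big)=\frac{d+k-2}{m-1}>1 .$$

So (F2), applied with smaller exponents, makes $H$ bounded. By (4), this proves sufficiency in (b).

If $k\le N$, then (F2) gives $H\in L^{s,\infty}$ with $1/s=(N+1-k)/(m-1)$. For $d=2$, this case involves only $G_1$.

Fix $|x_e|\le2k$, and let $\phi$ be the restriction of $h(\cdot+x_ee)$ to $\{|x_0|\le2k\}$. The layer-cake formula gives

$$\int\phi H\le C\|\phi\|_1^{1-1/s}\|\phi\|_\infty^{1/s}.$$

Under the moment bound, $\phi^{1/p}$ is bounded and 2-Lipschitz on that ball, so $\|\phi\|_\infty\le C\|\phi\|_1^{p/(p+m-1)}$. Thus $\int\phi H\le C\|\phi\|_1^{\vartheta}$. Integrating over $x_e$ and applying Jensen's inequality proves (c). □

### B.3 Marginals of a spectral direction

**Lemma 2 (Diagonal of a rotated matrix).** For fixed $\beta\in(0,1)$, uniformly over traceless $M$ with $|M|\le1$,

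$$\Pr\big(|\mathrm{dg}(P^\top MP)|\ge\beta\big)\le(1-\beta)^{d/2+o(d)} .$$

*Proof.* Fix small $\tau,\delta>0$. Split $M=M_1+M_2$ spectrally, with $M_1$ carrying the eigenvalues of absolute value above $\delta$. Then $\operatorname{rank}M_1\le\delta^{-2}$ and $|\operatorname{Tr}M_2|=|\operatorname{Tr}M_1|\le1/\delta$.

The function $|\mathrm{dg}(P^\top M_2P)|$ is $2\delta$-Lipschitz in $P$. By (F4), its second moment is at most $(2+\delta^{-2})/(d+2)$. It is unchanged by sign changes of columns, so (F3) applies. Choose $\delta$ small in terms of $\tau$ and $\beta$. For large $d$, the function then exceeds $\tau$ with probability at most $(1-\beta)^{d/2}$.

Let $y_i$ be the projection of $P_i$ onto the range of $M_1$, so that $\sum_i|y_i|^2\le\delta^{-2}$. The set $I=\{i:|y_i|>\tau\delta\}$ has size at most $\tau^{-2}\delta^{-4}$, and $\sum_{i\notin I}|y_i|^4\le\tau^2$. If $Y_I$ has columns $(y_i)_{i\in I}$, then

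$$|\mathrm{dg}(P^\top M_1P)|\le|Y_I^\top M_1Y_I|+\tau\le\|Y_I\|_{\rm op}^2+\tau .$$

There are polynomially many possible sets $I$. For each, take $\tau$-nets of the unit spheres of $\mathbb R^I$ and of the range of $M_1$. These bound $\|Y_I\|_{\rm op}$ by $(1-2\tau)^{-1}$ times a maximum of boundedly many variables distributed as $|\rho_1|$. By (F4), the probability in the lemma is at most

$$(1-\beta)^{d/2}+d^{O(1)}\big(1-(1-2\tau)^2(\beta-2\tau)\big)^{(d-1)/2}.$$

Let $d\to\infty$ and then $\tau\to0$. □

**Lemma 3 (Moments).** The following hold uniformly over unit $v$.

(a) For fixed $j$, $\mathbb E\langle a,v\rangle^{2j}\to(2j-1)!!$. Also $\mathbb E|\langle a,v\rangle|^{-1/4}\le Cd$.

(b) The fourth moments satisfy

$$\mathbb E\langle a,v\rangle^4=3+\frac6d\big(\Phi(v)-2v_e^2\big)+O(d^{-2}),\qquad
\mathbb E|a|^2\langle a,v\rangle^2=m-dv_e^2+O(1).$$

(c) For fixed $\theta<\theta_*$, $\mathbb E\exp(\theta\langle a,v\rangle^2/d)\le C_\theta$.

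*Proof.* We have $\langle a,v\rangle=\langle\rho,\sqrt{\bar m}\,\mathrm{dg}(P^\top v_0P)+v_e\mathbf 1\rangle$, and the two vectors in the sum are orthogonal. Hence

$$\langle a,v\rangle\overset{\rm law}=\sqrt d\,\rho_1\sqrt{v_e^2+Z},\qquad Z=\frac{d+2}2\,|\mathrm{dg}(P^\top v_0P)|^2, \tag{7}$$

with $Z$ independent of $\rho_1$.

**Moments of $Z$.** First suppose $|v_0|=1$. Put $t=\operatorname{Tr}v_0^4$, $y_i=P_i^\top v_0P_i$ and $z=P_1^\top v_0^2P_1$. The Gaussian moments of quadratic forms and (F4) give

$$\mathbb Ey_1^2=\frac2{d(d+2)},\quad
\mathbb Ey_1^2z=\frac{2+8t}{d(d+2)(d+4)},\quad
\mathbb Ey_1^4=\frac{12+48t}{d(d+2)(d+4)(d+6)}.$$

They also give $\|y_1\|_{L^j}\le C_j/d$.

The compression of $v_0$ to $P_1^\perp$ has trace $-y_1$ and squared norm $1-2z+y_1^2$. So $\mathbb E[y_2^2\mid P_1]=(2-4z+3y_1^2)/(d^2-1)$. Substitution yields

$$\mathbb EZ=1,\qquad\mathbb EZ^2=\frac{d+2}{d+1}\Big(1+\frac{d(1+4t)}{(d+4)(d+6)}\Big).$$

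By homogeneity and Minkowski's inequality, every unit $v$ therefore has

$$\mathbb EZ=|v_0|^2,\qquad \|Z\|_{L^j}\le C_j,\qquad
\operatorname{Var}Z=\frac{2|v_0|^4+4\operatorname{Tr}v_0^4}d+O(d^{-2}).$$

**Parts (a) and (b).** These estimates show that $v_e^2+Z\to1$ in every $L^j$ with $j$ finite, which gives the positive moments in (a). The first formula in (b) follows from $\mathbb E\langle a,v\rangle^4=\frac{3d}{d+2}(1+\operatorname{Var}Z)$. Since $a_e=\langle\rho,\mathbf 1\rangle$, (F4) gives $\mathbb Ea_e^2\langle a,v\rangle^2=\frac d{d+2}(1+2v_e^2)$. Together with (1), this proves the second formula.

For the negative moment, note that $\mathbb E|\sqrt d\rho_1|^{-1/4}\le C$. By (7), this suffices when $v_e^2\ge1/2$. Otherwise, $v_0$ has an eigenvalue of absolute value at least $(2d)^{-1/2}$. For a standard Gaussian $g\in\mathbb R^d$, we have $\sup_{s\in\mathbb R}\mathbb E|g_1^2-s|^{-1/4}<\infty$. Conditioning on the other eigen-coordinates gives $\mathbb E|g^\top v_0g|^{-1/4}\le Cd^{1/8}$. Removing the independent radius gives $\mathbb E|y_1|^{-1/4}\le Cd^{3/8}$. Since $Z\ge y_1^2$, the bound follows.

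**Part (c).** We may assume $\theta\ge1$. Put $V=|\mathrm{dg}(P^\top v_0P)|\le1$. In the representation (7), the exponent is at most $\frac{\theta d}2\rho_1^2V^2+2\theta$. The event $V\le\beta_0:=(2\theta)^{-1/2}$ contributes a bounded amount, because $\mathbb E\exp(d\rho_1^2/4)\le\sqrt2$.

Partition $[0,1]\times[\beta_0,1]$ into finitely many rectangles with sides at most $\delta$. By (F4) and Lemma 2, the event that $(\rho_1^2,V)$ lies in the rectangle with lower corner $(\alpha,\beta)$ contributes at most

$$\exp\Big(\frac d2\big(\theta\alpha\beta^2+3\theta\delta-J(\alpha,\beta)\big)+o(d)\Big).$$

By (2), $\theta\alpha\beta^2-J\le-(1-\theta/\theta_*)J\le-(1-\theta/\theta_*)\beta_0$. For small fixed $\delta$, every such contribution tends to zero. □

Let $b$ be uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$. It is isotropic. By (F4), it satisfies (a) and (c), and $\mathbb E\langle b,v\rangle^4=3+O(d^{-2})$.

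### B.4 The bank covariance

Take standard Gaussian weights $g_i$ and put $B=k^{-1/2}\sum_i g_ia_i$. Given the bank, $B$ is Gaussian with covariance $\Sigma=k^{-1}\sum_i a_ia_i^\top$. By (1), $\operatorname{Tr}\Sigma\le\bar m$, so $\mathbb E|B|^p\le Cm^{p/2}$. Define

$$q=\frac{m+p}2\sim\frac{d^2}4,\qquad F_u(S)=(\det S)^{-1/2}(u^\top S^{-1}u)^{-q}.$$

For the rest of this subsection, assume $k\ge\kappa d^3$ with $\kappa>0$ fixed. A *hybrid* is a matrix $S=k^{-1}\sum_{i\le k'}x_ix_i^\top$, where $k-O(d)\le k'\le k$ and the independent $x_i$ each have the law of $a$ or of $b$. Call $S$ *good* if $S\succeq(1-\eta)I$, where $\eta=d^{-1/4}$.

**Lemma 4 (Removal of ill-conditioned banks).** The following hold uniformly over hybrids and unit $u$.

(a) $\Pr(S\text{ is not good})\le\exp(-ck/\sqrt d)$, and $\mathbb E\sup_uF_u(S)^2\le d^{Cm}$.

(b) $\mathbb EF_u(S)\ge\exp(-o(m))$.

(c) If $\Pr(E)\le\exp(-ck/\sqrt d)$, then $\mathbb E[F_u(S)\mathbf 1_E]\le k^{-10}\,\mathbb EF_u(S)$.

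*Proof.* For a unit $v$, the variables $\langle x_i,v\rangle^2$ are nonnegative, with mean one and bounded second moment. The inequality $\exp(-t)\le1-t+t^2/2$ for $t\ge0$ and Chernoff's bound give

$$\Pr(v^\top Sv\le1-3\eta/4)\le\exp(-c\eta^2k).$$

Since $\|S\|_{\rm op}\le\bar m$, it suffices to check a net of mesh $\eta/(8\bar m)$. Such a net has $d^{Cm}$ points, and $m\log d=o(k/\sqrt d)$. This proves the first claim of (a).

The AM–GM inequality gives $v^\top Sv\ge\frac12\prod_i|\langle x_i,v\rangle|^{2/k'}$. Since $6m/k'\le1/4$, independence, Jensen's inequality and Lemma 3(a) give $\mathbb E(v^\top Sv)^{-3m}\le d^{Cm}$. Let $s_{\min}$ be the least eigenvalue of $S$. For $t\le1$, a net of mesh $t/(2\bar m)$ yields

$$\Pr(s_{\min}\le t)\le(5\bar m/t)^m(2t)^{3m}d^{Cm}\le d^{C'm}t^{2m}.$$

Thus $\mathbb Es_{\min}^{-m}\le d^{Cm}$. The bound $F_u(S)\le s_{\min}^{-m/2}\bar m^q$ completes (a).

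We always have

$$\det S\le(\bar m/m)^m\le\exp(d/2). \tag{8}$$

So a good $S$ has $F_u(S)\ge\exp(-d/4)(1-\eta)^q$, which proves (b). Part (c) follows from (a), (b) and Cauchy–Schwarz, because $m\log d+\log k=o(k/\sqrt d)$. □

Let $G$ be standard Gaussian in $\mathbb R^m$. Polar integration, as for the angular Gaussian law (Tyler, 1987), gives

$$\mathbb Eh(B)=\mathbb E|G|^p\int h\mathcal F\,d\lambda,\qquad\mathcal F(u)=\mathbb EF_u(\Sigma).$$

By Lemma 4(a), $\mathcal F$ is continuous. The same formula holds with $h$ replaced by $|\cdot|^p$, so

$$w=\mathcal F\Big/\!\int\mathcal F\,d\lambda,\qquad \exp(-o(m))\le\min\mathcal F\le\int\mathcal F\,d\lambda\le C. \tag{9}$$

### B.5 Proof of Theorem 2 (distortion below the threshold)

For $r>0$, Lemma 1 and (9) reduce the claim to

$$\log\max\mathcal F=q(r-1-\log r)+o(m).$$

**Upper bound for $r>0$.** Fix $0<r'<r$. If $\Sigma$ is good, then $F_u(\Sigma)\le\exp(o(m))(u^\top\Sigma u)^q$. For all $z>0$,

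$$z^q\le\exp\big(q(r'z-1-\log r')\big).$$

We have $qr'/k=(\theta_*r'/r+o(1))/d$. Lemma 3(a), Lemma 3(c) and Hölder's inequality therefore give

$$\mathbb E\exp\Big(\frac{qr'}k\langle a,u\rangle^2\Big)\le1+\frac{qr'}k+O(d^{-2}).$$

By independence, $\mathbb E\exp(qr'\,u^\top\Sigma u)\le\exp(qr'+O(d))$. Lemma 4(c) removes the banks that are not good. Thus $\log\mathcal F(u)\le q(r'-1-\log r')+o(m)$, uniformly in $u$. Let $r'\uparrow r$. Since $\mathcal K\ge1$, this also settles $r=1$.

**Planting a direction.** This step allows $r=0$. Let $E_{11}$ be the first diagonal matrix unit, and put

$$u_*=\frac{E_{11}-I_d/d}{\sqrt{1-1/d}},\qquad\gamma=\sqrt{\alpha_*}\,\beta_* .$$

The variable $\langle A,u_*\rangle$ has the law of $\rho_1|\mathrm{dg}(P^\top u_*P)|$, and $|\mathrm{dg}(P^\top u_*P)|\ge P_{11}^2-1/d$. By (F4) and (2),

$$\Pr(\langle A,u_*\rangle\ge\gamma)\ge\exp\big(-\tfrac12\theta_*\gamma^2d-o(d)\big).$$

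Conditioned on this event, $A_0$ is invariant in law under conjugation by $O(1)\times O(d-1)$. The only traceless matrices fixed by that group are multiples of $u_*$. The conditional mean of $A_0$ is therefore $\gamma'u_*$, with $\gamma'\ge\gamma$.

Fix $\omega>0$, and impose the event on the first $j=\lfloor\omega d/(2\theta_*\gamma^2)\rfloor$ bank elements. By Chebyshev's inequality, their traceless parts average to within $2/\sqrt j$ of $\gamma'u_*$, with conditional probability at least $3/4$. Also, $|a_e|\le\sqrt d=o(\sqrt{\bar m})$.

Let $y\in\mathbb R^k$ have its first $j$ entries equal to $\sqrt k/(j\gamma'\sqrt{\bar m})$ and the rest zero. We have found an event $E$, determined by $a_1,\dots,a_j$, such that

$$\Pr(E)\ge\exp(-\omega q-o(m)),\qquad|y|^2\le\frac r\omega+o(1),\qquad
\Big|k^{-1/2}\sum_i y_ia_i-u_*\Big|=o(1)\ \text{ on }E. \tag{10}$$

**Lower bound for $0<r<1$.** On $E$, Cauchy–Schwarz gives

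$$k^{-1}\sum_{i\le j}\langle a_i,v\rangle^2\ge\frac\omega r\langle u_*,v\rangle^2-o(1)$$

for all unit $v$. Independently of $E$, the other summands form a good hybrid with probability $1-o(1)$. On both events,

$$\Sigma\succeq(1-o(1))\Big(I+\frac\omega r\,u_*u_*^\top\Big).$$

By (8), $\log\mathcal F(u_*)\ge q\log(1+\omega/r)-\omega q-o(m)$. The choice $\omega=1-r$ matches the upper bound.

**The case $r=0$.** By Theorem 1, we may assume $k\ge N+2$, so that $j\le k$. Take $\omega=1$ and fix $R\ge4$. Given the bank, the set of weights $g$ with $|B|\le2\sqrt{\bar m}$ is symmetric and has probability at least $3/4$.

Translating a symmetric set by a vector $z$ multiplies its Gaussian measure by at least $\exp(-|z|^2/2)$. Take $z=R\sqrt m\,y$, for which $|z|^2=o(m)$. By (10),

$$\Pr\big(|B-R\sqrt m\,u_*|\le3\sqrt m\big)\ge\exp(-q-o(m)).$$

On this event, $|B|\ge\sqrt m$. By (F4), $B/|B|$ then lies in a fixed cap of $\lambda$-measure at most $(3/R)^{m-1}$. The measure $w\,d\lambda$ is the law of $B/|B|$ weighted by $|B|^p/\mathbb E|B|^p$, so

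$$\operatorname{ess\,sup}w\ge(R/3)^{m-1}\exp(-q-o(m)).$$

Since $\operatorname{ess\,inf}w\le1$ and $R$ is arbitrary, $d^{-2}\log\mathcal K\to\infty$. □

### B.6 Proof of Theorem 3 (direction density above the threshold)

We use Lindeberg replacement (see Chatterjee, 2006) with multiplicative errors. Let $\mathcal F_i$ be the expectation of $F_u$ at the hybrid with $i$ copies of $a$ and $k-i$ copies of $b$. Then $\mathcal F_k=\mathcal F(u)$, and $\mathcal F_0$ does not depend on $u$. All estimates below are uniform in $i$, $u$ and $k\ge(1+\varepsilon)\kappa_*d^3$.

**Adding one direction.** Fix a good realization $S$ of a hybrid, and let $x$ have the law of $a$ or $b$. Put

$$\Omega=S^{-1},\qquad v=\frac{\Omega u}{\sqrt{u^\top\Omega u}},\qquad Q=\frac{x^\top\Omega x}k,\qquad T=\frac{\langle x,v\rangle^2}k .$$

Then $\Omega\preceq(1-\eta)^{-1}I$, $|v|^2\le(1-\eta)^{-1}$ and $0\le T\le Q=O(d^2/k)$. Also, $\operatorname{Tr}\Omega\ge m^2/\operatorname{Tr}S\ge(1-o(1))m$. Combining this with the upper bound on $\Omega$ gives, in trace norm,

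$$\|\Omega-I\|_1=o(m). \tag{11}$$

For $z\in[0,1]$, the rank-one formulas for determinants and inverses give

$$\Gamma(z):=\frac{F_u(S+zxx^\top/k)}{F_u(S)}=(1+zQ)^{-1/2}\Big(1-\frac{zT}{1+zQ}\Big)^{-q}.$$

Thus $\log\Gamma=(q-\frac12)\log(1+zQ)-q\log(1+z(Q-T))$. Its $j$th derivative is $O(Q^j+qTQ^{j-1})$, so

$$|\Gamma^{(j)}(z)|\le C(Q+qT)^j(1-T)^{-q}\qquad(j\le4).$$

The hypothesis on $k$ implies

$$(1-T)^{-q}\le\exp\big(\theta\langle x,v/|v|\rangle^2/d\big)$$

for a fixed $\theta<\theta_*$. By Lemma 3 and Hölder's inequality,

$$\mathbb E_x\big[|\Gamma(1)-1|\,(1+\langle x,u\rangle^2)\big]=o(1),\qquad
\mathbb E_x\sup_z|\Gamma^{(4)}(z)|=O(d^8/k^4)=o(d^3/k^2). \tag{12}$$

**Comparing Taylor coefficients.** The linear term of $\Gamma$ is $qT-Q/2$. By isotropy, it has the same mean under $a$ and $b$.

The cubic term is a homogeneous cubic in $(Q,qT)$ with bounded coefficients. The variable $kQ/m$ is at most $1+o(1)$ and has mean $1-o(1)$, so it tends to one in every $L^j$ with $j$ finite. By Lemma 3(a), the two means of the cubic term differ by $o(d^6/k^3)=o(d^3/k^2)$.

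The quadratic term is

$$\tfrac38Q^2-\tfrac32qQT+\tfrac12q(q+1)T^2 .$$

For symmetric operators $U,V$ on $\mathbb R^m$, define

$$K[U,V]=\mathbb E(a^\top Ua)(a^\top Va)-\mathbb E(b^\top Ub)(b^\top Vb).$$

By Lemma 3(b) and polarization, the four-linear form $\mathbb Ea^{\otimes4}-\mathbb Eb^{\otimes4}$ is $O(1/d)$ on unit vectors. Spectral decomposition then gives $|K[U,V]|\le C\|U\|_1\|V\|_1/d$.

By (11), replacing $(\Omega,v)$ by $(I,u)$ changes the difference of the quadratic means by $(o(1)+O(|v-u|))\,d^3/k^2$. After this replacement, (1) and Lemma 3(b) give

$$K[I,I]=O(d^2),\qquad K[I,uu^\top]=-du_e^2+O(1),$$

$$K[uu^\top,uu^\top]=\frac6d\big(\Phi(u)-2u_e^2\big)+O(d^{-2}).$$

Since $q\sim d^2/4$, the terms in $u_e^2$ cancel to leading order. Hence

$$\mathbb E_a\Gamma(1)-\mathbb E_b\Gamma(1)=\frac{3d^3}{16k^2}\big(\Phi(u)+o(1)+O(|v-u|)\big). \tag{13}$$

**Averaging over the other directions.** Let $S$ consist of the $k-1$ summands shared by $\mathcal F_i$ and $\mathcal F_{i-1}$. Let $\widetilde{\mathbb E}$ denote expectation under the probability law with density proportional to $F_u(S)\mathbf 1_{\{S\text{ good}\}}$. Lemma 4(c) gives

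$$\frac{\mathcal F_i}{\mathcal F_{i-1}}=\big(1+O(k^{-10})\big)\frac{\widetilde{\mathbb E}\,\mathbb E_a\Gamma(1)}{\widetilde{\mathbb E}\,\mathbb E_b\Gamma(1)}. \tag{14}$$

We claim that $\widetilde{\mathbb E}|v-u|=o(1)$. Remove one summand $x_jx_j^\top/k$ from $S$ to obtain $S'$. Conditioning on $S'$ and applying the first estimate in (12) gives

$$\mathbb E\big[F_u(S)\langle x_j,u\rangle^2\mathbf 1_{\{S'\text{ good}\}}\big]=(1+o(1))\,\mathbb E\big[F_u(S)\mathbf 1_{\{S'\text{ good}\}}\big].$$

Lemma 4(c) and $|x_j|^2\le\bar m$ now yield $\widetilde{\mathbb E}\langle x_j,u\rangle^2=1+o(1)$. Summing over $j$ gives $\widetilde{\mathbb E}\,u^\top Su=1+o(1)$. Since $u^\top\Omega u\ge1/(u^\top Su)$, Jensen's inequality gives $\widetilde{\mathbb E}\,u^\top\Omega u\ge1-o(1)$.

Put $\sigma=(1-\eta)^{-1}$. We have $0\preceq\sigma I-\Omega\preceq\sigma I$, so

$$\widetilde{\mathbb E}\,|(\sigma I-\Omega)u|^2\le\sigma\,\widetilde{\mathbb E}\,u^\top(\sigma I-\Omega)u=o(1).$$

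Thus $|\Omega u-u|\to0$, and hence $|v-u|\to0$, in probability under the weighted law. Since $|v|$ is bounded, the claim follows.

**Summing the replacements.** Equations (12)–(14) give

$$\log\frac{\mathcal F_i}{\mathcal F_{i-1}}=\frac{3d^3}{16k^2}\big(\Phi(u)+o(1)\big),
\qquad\text{so}\qquad
\log\frac{\mathcal F(u)}{\mathcal F_0}=\frac{3d^3}{16k}\big(\Phi(u)+o(1)\big).$$

We have $0\le\Phi\le u_e^4+2(1-u_e^2)^2\le2$. Under $\lambda$, both $u_e$ and $\|u_0\|_{\rm op}$ tend to zero in probability, because $u$ is a normalized symmetric Gaussian matrix. Hence $\int\Phi\,d\lambda=o(1)$. As $d^3/k$ is bounded, it follows that $\log\int(\mathcal F/\mathcal F_0)\,d\lambda=o(d^3/k)$. With (9), this proves (3).

Finally, $\min\Phi=o(1)$ and $\Phi(u_*)\to2$. Lemma 1 gives $\log\mathcal K=(3/8+o(1))\,d^3/k$. □
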